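# Optimal control of a parabolic equation with superlinear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quadratic tracking problem without control constraints for a semilinear parabolic equation whose memory term is an integral against a signed Borel measure. The local nonlinearity is an absorption of order at least $p\ge1$, and the memory kernel grows with order $q$. The known theory requires $q=1$ and dimension $n\le3$. For $q\le p$, every dimension and every measure, we prove well-posedness and first and second order necessary conditions. In the same range, positivity of the second variation at a stationary control is equivalent to quadratic growth among all controls whose states are close in $L^1$. The bound $q\le p$ is sharp: for each $q>p$ there are data for which no control produces a bounded state. For $q\le p$, an optimal control is shown to exist if $(n-2)p\le n+2$. For larger $p$, existence is proved under a further bound on $q$, or if the measure has a sufficiently integrable density, or if the control cost is large.

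**Mathematics Subject Classification.** 49J20, 49K20, 35K58, 45K05.

**Keywords and phrases:** Superlinear memory, existence of optimal controls, second order conditions, strong local solutions.

## 1. Introduction

The subject of this paper is the control problem

$$\text{(P)}\qquad \min_{u\in U}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_{Q_\omega}u^2\,dx\,dt .$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain, $\omega\subset\Omega$ has positive measure, $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$, and $\kappa>0$. The control space is $U=L^\infty(0,T;L^\ell(\omega))$ with $2\le\ell\le\infty$ and $\ell>n/2$, and the target $y_d$ lies in $L^2(Q)\cap L^1(0,T;L^\ell(\Omega))$. The state $y_u$ solves

$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)+K[y]=g+\chi_\omega u&\text{in }Q,\\ \partial_\nu y=0\ \text{ on }\Sigma=\partial\Omega\times(0,T),\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}$$

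with a memory term given by a finite signed Borel measure $\mu$:

$$K[y](x,t)=\int_{[0,t]}a(x,t,s,y(x,s))\,d\mu(s).\tag{1.2}$$

The measure may combine a distributed memory with infinitely many atoms. We are interested in memories that are as nonlinear as the reaction itself, for instance $f=y^3-y$ and $a=k(x,t,s)y^3$ with a bounded function $k$ of arbitrary sign. Our structural assumption is

$$f_y\ge c_f|y|^{p-1}-\Lambda_f,\qquad |a_y|\le C_a(1+|y|^{q-1}),\qquad 1\le q\le p.\tag{1.3}$$

Problem (P) was introduced by Casas and Yong [9] for $n\le3$, $\ell=2$, and kernels with globally bounded derivatives $a_y$ and $a_{yy}$. This falls under (1.3) with $p=q=1$. They proved well-posedness, existence of an optimal control, necessary conditions, and a second order sufficient condition for optimality in a neighbourhood in $L^r(0,T;L^2(\omega))$, $r>4/(4-n)$. Other control problems with memory or with measure-valued delays are studied in [3, 4, 6]. Without memory, Casas and Wachsmuth [8] obtained bounded optimal controls in every dimension. Quadratic growth among controls with uniformly close states was proved in [1, 7] for equations without memory and bounded control sets. For uncontrolled equations with the memory $\int_0^ty^q\,ds$ and the absorption $y^p$, the threshold $q=p$ for global existence of nonnegative solutions goes back to Souplet [15]; see also [11]. We are not aware of results for superlinear kernels with a general measure, or for the associated problem (P).

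Under (1.3) we prove the following.

- The state equation is well posed for every $n$ and every $\mu$ (Theorem 2.2). For each $q>p$, blow-up can occur regardless of the control (Theorem 2.6).
- Problem (P) has a solution for every $\mu$ if $n(q-1)\le2(p+1)$ or $(n-2)(q-1)\le4$. This covers the whole range $q\le p$ when $(n-2)p\le n+2$. For arbitrary $n$ and $q\le p$, a solution exists if $\mu$ has a sufficiently integrable density or if $\kappa$ is large (Theorem 3.5). We do not settle existence in the remaining cases.
- For every $n$ and $\mu$, the first and second order necessary conditions hold. At a stationary control with state $\bar y$, positivity of the second variation is equivalent to quadratic growth among all $u\in U$ for which $\|y_u-\bar y\|_{L^1(Q)}$ is small (Theorems 3.6 and 3.7). This strengthens [9, Theorem 3.9] even under the assumptions made there.

The arguments of [9] bound $K[y]$ and the adjoint state in $L^\infty(0,T;L^2(\Omega))$ through the Lipschitz constant of $a$, which is no longer finite. We instead dominate the effect of the memory by the solution of a stationary problem. This transfers estimates from an equation without memory to (1.1).

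Section 2 treats the state equation. Section 3 contains a second order expansion of $J$, the existence theorem and the optimality conditions. Section 4 gathers some final comments.

## 2. Analysis of the parabolic equation with superlinear memory

We begin with the equation

$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)+K[y]=g&\text{in }Q,\\ \partial_\nu y=0\ \text{ on }\Sigma,\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{2.1}$$

under the following hypotheses. Conditions on $f$ and $a$ are required for almost all $(x,t)$ and all values of the other variables.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain and $0<T<\infty$.

**(A2)** $y_0\in C(\bar\Omega)$ and $g\in L^{r_1}(0,T;L^{r_2}(\Omega))$, where $r_1,r_2\in[2,\infty]$ and $\frac1{r_1}+\frac n{2r_2}<1$.

**(A3)** $f:Q\times\mathbb R\to\mathbb R$ is measurable and of class $C^2$ in $y$, and $f(x,t,0)=0$. The derivatives $f_y$ and $f_{yy}$ are bounded for bounded $y$, uniformly in $(x,t)$. There are $p\ge1$, $c_f>0$ and $\Lambda_f\ge0$ with

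$$f_y(x,t,y)\ge c_f|y|^{p-1}-\Lambda_f.\tag{2.2}$$

**(A4)** $a:Q\times[0,T]\times\mathbb R\to\mathbb R$ is Borel measurable and of class $C^2$ in $y$, and $a(x,t,s,0)=0$. The derivative $a_{yy}$ is bounded for bounded $y$, uniformly in $(x,t,s)$. There are $q\in[1,p]$ and $C_a$ with

$$|a_y(x,t,s,y)|\le C_a(1+|y|^{q-1}).\tag{2.3}$$

**(A5)** $\mu$ is a finite signed Borel measure on $[0,T]$, with total variation measure $|\mu|$.

**Remark 2.1.** We use the convention $|y|^0=1$. For $p=1$, condition (2.2) only says that $f_y$ is bounded below, so the data of [9] are included. No upper bound on the growth of $f$ is imposed, and $a$ need not be continuous in $t$ or $s$.

We write $\|\cdot\|_j$ for the norm of $L^j(\Omega)$, $\|\cdot\|_{i,j}$ for the mixed norm of $L^i(0,T;L^j(\Omega))$, and $j'$ for the conjugate exponent. As usual, $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. Generic constants are denoted by $C$, with subscripts marking a dependence that matters.

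Let $S(t)$ be the Neumann heat semigroup, and set

$$(Dh)(t)=\int_0^tS(t-s)h(s)\,ds,\qquad \mathcal S=\int_0^TS(t)\,dt .$$

We use the following known facts.

1. $S(t)$ is symmetric and positive, and $S(t)1=1$. For $t\le T$ its kernel is bounded by $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$; see [10, Section 3.2]. Hence
$$\|S(t)\xi\|_r\le Ct^{-\frac n2(\frac1j-\frac1r)}\|\xi\|_j,\qquad 1\le j\le r\le\infty .\tag{2.4}$$
Thus $\mathcal S:L^j(\Omega)\to L^r(\Omega)$ is bounded if $\frac1j-\frac1r<\frac2n$. By the Hardy–Littlewood–Sobolev inequality, equality is allowed if $n\ge3$ and $1<j<n/2$.

2. $D$ is bounded from $L^2(Q)$ into $H^1(Q)\cap C([0,T];H^1(\Omega))$; see [14, Section III.2]. By Ascoli's theorem, the latter space is compactly embedded in $C([0,T];L^j(\Omega))$ whenever $H^1(\Omega)$ is compactly embedded in $L^j(\Omega)$.

3. $S$ is strongly continuous on $C(\bar\Omega)$, and $S(t)$ maps $L^2(\Omega)$ boundedly into $C(\bar\Omega)$ for $t>0$; see [13]. Consequently $D:L^{r_1}(0,T;L^{r_2}(\Omega))\to C(\bar Q)$ is compact. Indeed, by (2.4) it is the norm limit, as $\varepsilon\to0$, of the compact operators $h\mapsto S(\varepsilon)(Dh)((\cdot-\varepsilon)^+)$.

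We also need Gronwall's inequality for a finite positive measure $\lambda$. If $\phi\ge0$ is a bounded Borel function, then

$$\phi(t)\le A+\int_{[0,t)}\phi\,d\lambda\quad\forall t\in[0,T]\qquad\Longrightarrow\qquad\phi\le Ae^{\lambda([0,T])}.\tag{2.5}$$

This follows by iteration, because the set $\{s_1<\dots<s_k\}$ has product measure at most $\lambda([0,T])^k/k!$. The same holds backward in time, with the intervals $(t,T]$.

**Theorem 2.2.** *Assume (A1)–(A5). Then (2.1) has exactly one solution $y\in W(0,T)\cap C(\bar Q)$, and*

$$\|y\|_{C(\bar Q)}\le C_\infty\big(\|g\|_{r_1,r_2}+\|y_0\|_\infty\big)\tag{2.6}$$

*with $C_\infty$ independent of $(g,y_0)$. If $g_k\rightharpoonup g$ in $L^{r_1}(0,T;L^{r_2}(\Omega))$, the corresponding solutions converge to $y$ in $C(\bar Q)$.*

The proof rests on a comparison lemma. Put $\beta(\xi)=\xi+|\xi|^{p-1}\xi$ and $c_0=2^{1-p}c_f/p$. For $m\ge2$ and $\sigma\ge p$, let $G_{m,\sigma}(\xi)=\xi^m$ on $[0,1]$ and $G_{m,\sigma}(\xi)=\xi^\sigma$ on $[1,\infty)$. Given two sets of data $(g,y_0)$ and $(\bar g,\bar y_0)$ as in (A2), let $w$ solve the monotone equation without memory

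$$\partial_tw-\Delta w+c_0\beta(w)=|g-\bar g|,\qquad\partial_\nu w=0,\qquad w(0)=|y_0-\bar y_0|.\tag{2.7}$$

By the comparison principle,

$$0\le w\le S(\cdot)|y_0-\bar y_0|+D|g-\bar g|,\tag{2.8}$$

and so $w\in W(0,T)\cap C(\bar Q)$.

**Lemma 2.3.** *Let $0<T'\le T$. Let $y,\bar y\in W(0,T')\cap C(\bar\Omega\times[0,T'])$ solve (2.1) on $(0,T')$ for these two sets of data, with $|\bar y|\le M$. Then $z=y-\bar y$ satisfies, for all $t\le T'$, $m\ge2$ and $\sigma\ge p$,*

$$\|z(t)\|_\infty\le C_M\|w\|_{C(\bar Q)},\tag{2.9}$$

$$\int_\Omega G_{m,\sigma}(|z(t)|)\,dx\le C_{M,m,\sigma}\max_{0\le s\le T}\int_\Omega G_{m,\sigma}(w(s))\,dx.\tag{2.10}$$

*The constants depend neither on $T'$ nor on $y$.*

*Proof.* Set $F=f(\cdot,\cdot,y)-f(\cdot,\cdot,\bar y)$ and $E=K[y]-K[\bar y]$. The integral of $|\xi|^{p-1}$ over an interval of length $L$ is at least $2^{1-p}L^p/p$. Hence (2.2), (2.3) and $q\le p$ give

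$$F\operatorname{sign}z\ge c_0|z|^p-\Lambda_f|z|,\qquad|E(x,t)|\le C_M\int_{[0,t]}\beta(|z(x,s)|)\,d|\mu|(s).\tag{2.11}$$

Fix $\tau\in(0,T']$ and define

$$k(x)=C_M\int_{[0,\tau)}\beta(|z(x,s)|)\,d|\mu|(s).$$

Then $|E(x,t)|\le k(x)$ for $t<\tau$, and a possible atom at $\tau$ does not enter $k$. Let $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$ solve

$$-\Delta\psi+c_0\beta(\psi)=k,\qquad\partial_\nu\psi=0 .$$

Comparison with constants gives $0\le c_0\beta(\psi)\le\|k\|_\infty$.

Put $\Lambda=\Lambda_f+c_0$ and $\zeta=e^{-\Lambda t}z-w-\psi$. In $\Omega\times(0,\tau)$ we have

$$\partial_t\zeta-\Delta\zeta\le c_0\beta(w)+c_0\beta(\psi)-e^{-\Lambda t}(F+\Lambda z).$$

Where $\zeta>0$ the right-hand side is nonpositive, since there

$$e^{-\Lambda t}(F+\Lambda z)\ge c_0e^{-\Lambda t}\beta(z)\ge c_0\beta(e^{-\Lambda t}z)\ge c_0\beta(w+\psi)\ge c_0\beta(w)+c_0\beta(\psi).$$

As $\zeta(0)\le0$, testing with $\zeta^+$ yields $\zeta\le0$ on $[0,\tau]$. The same argument applies to $-z$. Therefore

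$$\beta(|z(\tau)|)\le C\big(\beta(w(\tau))+c_0\beta(\psi)\big)\quad\text{in }\Omega.\tag{2.12}$$

Taking suprema, we find

$$\beta(\|z(\tau)\|_\infty)\le C\beta(\|w\|_{C(\bar Q)})+C_M\int_{[0,\tau)}\beta(\|z(s)\|_\infty)\,d|\mu|(s),$$

which is trivially true for $\tau=0$ as well. Now (2.5) and the inequality $C\beta(\xi)\le\beta(C\xi)$, valid for $C\ge1$ and $\xi\ge0$, prove (2.9).

To prove (2.10), define $H$ by $H(0)=0$, $H'(\xi)=\xi^{m-1}$ on $[0,1]$, and $H'(\xi)=\xi^{\sigma/p-1}$ on $[1,\infty)$. This function is convex and satisfies $H(2\xi)\le CH(\xi)$. Moreover, $H\circ\beta$ is bounded above and below by positive multiples of $G_{m,\sigma}$. Following Brezis and Strauss [2], we test the equation for $\psi$ with $H'(c_0\beta(\psi))$ and obtain

$$\int_\Omega\big[H(k)-H(c_0\beta(\psi))\big]dx\ge\int_\Omega H'(c_0\beta(\psi))\,\big(k-c_0\beta(\psi)\big)\,dx\ge0 .$$

Together with (2.12) and Jensen's inequality, this shows that $\phi(t)=\int_\Omega H(\beta(|z(t)|))\,dx$ satisfies

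$$\phi(\tau)\le C\int_\Omega H(\beta(w(\tau)))\,dx+C\int_{[0,\tau)}\phi\,d|\mu| .$$

Another application of (2.5) gives (2.10). ∎

*Proof of Theorem 2.2.* Uniqueness follows from (2.9), since equal data give $w=0$. The function $\bar y=0$ solves (2.1) with zero data. Hence (2.8) and (2.9) give (2.6) for any solution on any interval $[0,T']$, with $C_\infty\ge1$ independent of $T'$.

Take $k$ larger than the right-hand side of (2.6), and write $y^k=\operatorname{Proj}_{[-k,k]}(y)$. The map

$$\mathcal T y=S(\cdot)y_0+D\big(g-f(\cdot,\cdot,y^k)-K[y^k]\big)$$

acts on $C(\bar Q)$ and satisfies

$$\|(\mathcal Ty_1-\mathcal Ty_2)(t)\|_\infty\le C_k\int_0^t\max_{s\le\tau}\|(y_1-y_2)(s)\|_\infty\,d\tau .$$

Some power of $\mathcal T$ is therefore a contraction, and $\mathcal T$ has a fixed point $y$, which lies in $W(0,T)$. If $\|y(t)\|_\infty$ reached $k$ for the first time at $T'$, then $y$ would solve (2.1) on $(0,T')$, contradicting (2.6). Thus $|y|<k$, and $y$ solves (2.1).

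If $g_k\rightharpoonup g$, the solutions $y_k$ are uniformly bounded by (2.6). The integral equation and Gronwall's lemma then give $\|y_k-y\|_{C(\bar Q)}\le C\|D(g_k-g)\|_{C(\bar Q)}$. This tends to zero because $D$ is compact. ∎

The cost functional controls only the $L^2$ norm of the right-hand side. The next estimates involve only this norm and a bound for one of the two solutions.

**Theorem 2.4.** *Assume (A1)–(A5). Let $y,\bar y$ be the solutions for $g,\bar g$ with the same initial datum, and let $|\bar y|\le M$. Put $z=y-\bar y$, $\rho=\|g-\bar g\|_{L^2(Q)}$ and $m=2+\frac1{n(p+1)}$. Then, for every $t\in[0,T]$,*

$$\|z(t)\|_{p+1}^{p+1}\le C_M\rho^2,\tag{2.13}$$

$$\|z(t)\|_m^m+\int_{\{|z(t)|>1\}}|z(t)|^{p+\frac12}\,dx\le C_M\rho^m.\tag{2.14}$$

*If $n\ge3$ and $p\le2^*:=\frac{2n}{n-2}$, then also $\|z(t)\|_{2^*}\le C_M\rho$.*

*Proof.* Here $w(0)=0$, so $w\in H^1(Q)\cap C([0,T];H^1(\Omega))$. Testing (2.7) with $\partial_tw$ gives

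$$\|w(t)\|_{H^1(\Omega)}^2+\|w(t)\|_{p+1}^{p+1}\le C\rho^2 .$$

Applying (2.10) with both indices equal to $p+1$, or both equal to $2^*$, proves (2.13) and the last assertion.

Let $m_0=2+\frac2n$ and $\theta=\frac1{2p+2}$. Then $H^1(\Omega)\subset L^{m_0}(\Omega)$ and $m=2(1-\theta)+m_0\theta$. Hence $\|w(t)\|_m\le C\rho$, and Hölder's inequality gives

$$\int_{\{w(t)>1\}}w(t)^{p+\frac12}dx\le\int_\Omega\big(w(t)^{p+1}\big)^{1-\theta}\big(w(t)^{m_0}\big)^\theta dx\le C\rho^m .$$

Now (2.14) follows from (2.10) with $\sigma=\max\{m,p+\frac12\}$. ∎

We turn to the linearized equation. Write $\mathcal N(y)=f(\cdot,\cdot,y)+K[y]$. For $y\in C(\bar Q)$ put

$$\mathcal N'(y)z=f_y(x,t,y)z+\int_{[0,t]}a_y(x,t,s,y(x,s))\,z(x,s)\,d\mu(s),$$

$$\mathcal N''(y)z^2=f_{yy}(x,t,y)z^2+\int_{[0,t]}a_{yy}(x,t,s,y(x,s))\,z(x,s)^2\,d\mu(s).$$

For $z\in C([0,T];L^2(\Omega))$ these are Bochner integrals in $L^2(\Omega)$ and $L^1(\Omega)$, respectively. Let $Z=D(L^2(Q))$. The elements of $Z$ satisfy the homogeneous initial and boundary conditions.

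**Theorem 2.5.** *Assume (A1)–(A5), and let $y\in C(\bar Q)$ with $|y|\le M$. For each $h\in L^2(Q)$ there is exactly one $z\in Z$ with*

$$\partial_tz-\Delta z+\mathcal N'(y)z=h.\tag{2.15}$$

*It satisfies*

$$\|z\|_{H^1(Q)}+\|z\|_{C([0,T];H^1(\Omega))}\le C_M\|h\|_{L^2(Q)},\qquad\|z\|_{\infty,1}\le C_M\|h\|_{L^1(Q)}.\tag{2.16}$$

*Proof.* For $j=1,2$ we have $\|(\mathcal N'(y)z)(t)\|_j\le C_M\max_{s\le t}\|z(s)\|_j$. As in the proof of Theorem 2.2, the equation $z=D(h-\mathcal N'(y)z)$ has a unique solution in $C([0,T];L^2(\Omega))$. Gronwall's lemma gives $\|z\|_{\infty,j}\le C_M\|h\|_{1,j}$ for $j=1,2$. The first estimate in (2.16) then follows from the regularity of $D$. ∎

We close the section by showing that the condition $q\le p$ cannot be weakened. The proof uses the test function method of Mitidieri and Pohozaev [12].

**Theorem 2.6.** *Assume (A1) and $1\le p<q$. Let $\mu$ be the Lebesgue measure, let $B\subset\Omega$ be an open ball, and set*

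$$f(y)=(1+y^2)^{\frac{p-1}2}y,\qquad a(y)=1-(1+y^2)^{\frac q2}.$$

*These data satisfy (A3)–(A5), apart from the condition $q\le p$. If $y_0$ is a sufficiently large constant, then (2.1) has no solution in $W(0,T)\cap L^\infty(Q)$ for any $g\in L^2(Q)$ vanishing on $B\times(0,T)$. In particular, if $\omega\cap B=\emptyset$ and $g=0$ in (1.1), no control in $L^2(Q_\omega)$ produces a bounded state.*

*Proof.* The conditions on $f$ and $a$ follow by differentiation. Choose $\xi\in C_c^\infty(B)$ with $0\le\xi\le1$ and $\xi\not\equiv0$, and an integer $N$ with $N-2\ge(N+1)p/q$. Put $\vartheta=\xi(x)(T-t)$ and $\phi=\vartheta^N$. Then

$$\phi+|\partial_t\phi|+|\Delta\phi|\le C\vartheta^{N-2},\qquad\int_t^T\phi(x,s)\,ds\ge\frac{\vartheta^{N+1}}{N+1}.$$

Let $y$ be a bounded solution, and put $I=\int_Q|y|^q\vartheta^{N+1}dx\,dt$. We test (2.1) with $\phi$ and use $-a(y)\ge|y|^q-1$ and $|y|+|f(y)|\le C(1+|y|^p)$. This gives

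$$y_0\int_\Omega\phi(0)\,dx+\frac I{N+1}\le C+C\int_Q|y|^p\vartheta^{N-2}\,dx\,dt\le C+CI^{p/q}.$$

Since $p<q$, it follows that $y_0$ is bounded above by a constant independent of $y$ and $g$. ∎

## 3. Optimal control problem

Throughout this section, (A1)–(A5) are supplemented by the following hypotheses.

**(A6)** $2\le\ell\le\infty$, $\ell>n/2$, $\kappa>0$, and $y_d\in L^2(Q)\cap L^1(0,T;L^\ell(\Omega))$.

**(A7)** $g\in L^\infty(0,T;L^\ell(\Omega))$, the set $\omega\subset\Omega$ is measurable with positive measure, and $U=L^\infty(0,T;L^\ell(\omega))$.

For $n\le3$ and $\ell=2$ these are the corresponding hypotheses of [9]. Controls are extended by zero outside $Q_\omega$, and $\|v\|$ denotes the norm of $L^2(Q_\omega)$.

By Theorem 2.2, each $u\in U$ has a state $y_u\in W(0,T)\cap C(\bar Q)$. For $v\in L^2(Q_\omega)$, let $z_v$ solve (2.15) with $y=y_u$ and $h=\chi_\omega v$. We define the first and second variations by the formulas found in [9]:

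$$J'(u)v=\int_{Q_\omega}(\varphi_u+\kappa u)v\,dx\,dt,\tag{3.1}$$

$$J''(u)v^2=\int_Q\big[z_v^2-\varphi_u\,\mathcal N''(y_u)z_v^2\big]dx\,dt+\kappa\|v\|^2.\tag{3.2}$$

The adjoint state $\varphi_u$ solves, in the sense of Definition 3.2 below,

$$\begin{cases}-\partial_t\varphi-\Delta\varphi+f_y(x,t,y_u)\varphi+(K'[y_u]^*\varphi)\,\mu=y_u-y_d&\text{in }Q,\\ \partial_\nu\varphi=0\ \text{ on }\Sigma,\quad\varphi(T)=0&\text{in }\Omega,\end{cases}\tag{3.3}$$

where $(K'[y_u]^*\varphi)(x,t)=\int_t^Ta_y(x,s,t,y_u(x,t))\varphi(x,s)\,ds$.

The next theorem shows that (3.1) and (3.2) describe $J$ to second order in the $L^2$ norm. No uniform bound on the perturbed states is needed.

**Theorem 3.1.** *Let $N>0$ and $\bar u\in U$ with $\|\bar u\|_U\le N$.*

*(i) There is a constant $C_N$, independent of $\bar u$ and $\kappa$, such that every $v\in U$ with $\|v\|\le N$ satisfies*

$$\Big|J(\bar u+v)-J(\bar u)-J'(\bar u)v-\frac\kappa2\|v\|^2\Big|\le C_N\|v\|^2.\tag{3.4}$$

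*(ii) For each $\varepsilon>0$ there is $\delta>0$ such that*

$$\Big|J(\bar u+v)-J(\bar u)-J'(\bar u)v-\frac12J''(\bar u)v^2\Big|\le\varepsilon\|v\|^2\tag{3.5}$$

*for all $v\in U$ with $\|v\|\le N$ and $\|y_{\bar u+v}-y_{\bar u}\|_{L^1(Q)}\le\delta$.*

Two lemmas precede the proof. As in [9], the adjoint equation is understood by transposition.

**Definition 3.2.** A function $\varphi\in L^2(Q)$ solves (3.3) if

$$\int_Q\big[\partial_tz-\Delta z+\mathcal N'(y_u)z\big]\varphi\,dx\,dt=\int_Q(y_u-y_d)z\,dx\,dt\qquad\forall z\in Z.\tag{3.6}$$

Theorem 2.5 and the Riesz representation theorem give a unique solution $\varphi_u$. We shall compare it with the fixed weight

$$\eta(t)=1+\int_t^TS(s-t)|y_d(s)|\,ds .$$

By (2.4), (A6) and the inequality $\|\eta(t)\|_{2\ell}^2\le\|\eta(t)\|_\ell\|\eta(t)\|_\infty$, we have

$$\|\eta\|_{\infty,\ell}+\|\eta\|_{1,\infty}+\|\eta\|_{2,2\ell}<\infty .$$

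Given $u\in U$, put

$$V=f_y(\cdot,\cdot,y_u)+\Lambda_f\ge c_f|y_u|^{p-1},\qquad b=1+|y_u|^{q-1},\qquad\Phi(t)=\int_t^T|\varphi_u(s)|\,ds .$$

For $t\le s$, let $\Pi(t,s)\xi$ be the value at time $t$ of the solution of $-\partial_t\psi-\Delta\psi+V\psi=0$, $\partial_\nu\psi=0$, $\psi(s)=\xi$. The comparison principle gives

$$|\Pi(t,s)\xi|\le\Pi(t,s)|\xi|\le S(s-t)|\xi|,\qquad\int_t^T\Pi(t,s)V(s)\,ds\le1.\tag{3.7}$$

For the last inequality, note that the integral and the constant $1$ both solve $-\partial_t\psi-\Delta\psi+V\psi=V$, and that the integral vanishes at $T$.

**Lemma 3.3.** *With $C$ independent of $u\in U$, we have*

$$|\varphi_u(t)|\le C\Big(\eta(t)+\int_t^TS(s-t)|y_u(s)|\,ds+\int_{(t,T]}\Pi(t,s)[b(s)\Phi(s)]\,d|\mu|(s)\Big)\quad\text{for a.a. }t,\tag{3.8}$$

$$\Phi(t)\le C\Big(1+\int_0^T\mathcal S|y_u(s)|\,ds+\int_{(t,T]}\mathcal S[b(s)\Phi(s)]\,d|\mu|(s)\Big)\quad\text{for all }t.\tag{3.9}$$

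*Moreover, $\varphi_u\in L^2(0,T;H^1(\Omega))\cap L^\infty(0,T;L^\ell(\Omega))$ and $\Phi$ is bounded. If $|y_u|\le M$, then*

$$|\varphi_u|\le C_M\,\eta\quad\text{in }Q.\tag{3.10}$$

*Proof.* For $h\in L^2(Q)$, let $z\in Z$ solve $\partial_tz-\Delta z+f_y(\cdot,\cdot,y_u)z=h$. For all $\xi\in L^2(\Omega)$ and $s\in[0,T]$,

$$\int_\Omega z(s)\xi\,dx=\int_0^se^{\Lambda_f(s-t)}\int_\Omega h(t)\,\Pi(t,s)\xi\,dx\,dt .$$

Insert $z$ into (3.6) and apply Fubini's theorem. Since $h$ is arbitrary, we obtain

$$\varphi_u(t)=\int_t^Te^{\Lambda_f(s-t)}\Pi(t,s)(y_u-y_d)(s)\,ds-\int_{(t,T]}e^{\Lambda_f(s-t)}\Pi(t,s)(K'[y_u]^*\varphi_u)(s)\,d\mu(s).$$

The energy estimate $\|\Pi(\cdot,s)\xi\|_{L^2(0,s;H^1(\Omega))}\le C\|\xi\|_2$ and Minkowski's inequality give $\varphi_u\in L^2(0,T;H^1(\Omega))$. Since $|K'[y_u]^*\varphi_u|\le C_ab\Phi$, the formula also gives (3.8). Integrating (3.8) over $(t,T)$ and using (3.7) yields (3.9).

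Now let $|y_u|\le M$. As $\Phi$ is nonincreasing in time, (3.9) implies $\Phi(0)\le C_M(1+\mathcal S\Phi(0))$. Starting from $\Phi(0)\in L^2(\Omega)$, finitely many applications of the smoothing property of $\mathcal S$ give $\Phi(0)\in L^\infty(\Omega)$. Then (3.8) shows that

$$|\varphi_u(t)|\le C_M\big(\eta(t)+\|\Phi(t)\|_\infty\big).$$

Integration in time and Gronwall's lemma give $\|\Phi(t)\|_\infty\le C_M$, and (3.10) follows. ∎

Since $\ell>n/2$ and $\ell\ge2$, the space $H^1(\Omega)$ is compactly embedded in $L^{2\ell'}(\Omega)$. By (2.16), the map $v\mapsto z_v$ is compact from $L^2(Q_\omega)$ into $C([0,T];L^{2\ell'}(\Omega))$. Lemma 3.3 therefore shows that $J''(u)$ is a continuous quadratic form on $L^2(Q_\omega)$, and that $v\mapsto J''(u)v^2-\kappa\|v\|^2$ is weakly sequentially continuous.

For the second lemma, let $\bar u$ and $v$ be as in Theorem 3.1(i), and set

$$\bar y=y_{\bar u},\qquad z=y_{\bar u+v}-\bar y,\qquad\hat z=\operatorname{Proj}_{[-1,1]}(z),\qquad\rho=\|v\|,\qquad d=\|z\|_{\infty,1},$$

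$$R=\mathcal N(\bar y+z)-\mathcal N(\bar y)-\mathcal N'(\bar y)z,\qquad\hat R=\mathcal N(\bar y+\hat z)-\mathcal N(\bar y)-\mathcal N'(\bar y)\hat z .$$

Fix an exponent $j$ with $\max\{1,n/2\}<j<\ell$. Then $H^1(\Omega)\subset L^{2j'}(\Omega)$.

**Lemma 3.4.** *There are $\gamma>0$ and $C=C_N$, independent of $\bar u$, $v$ and $\kappa$, such that*

$$\|\hat z\|_{\infty,2j'}\le C\rho,\tag{3.11}$$

$$\int_Q\eta\,|R-\hat R|\,dx\,dt\le C\rho^2d^\gamma,\tag{3.12}$$

$$\|z-z_v\|_{\infty,2}+\|\hat z-z_v\|_{\infty,2\ell'}\le C\rho\,d^\gamma,\tag{3.13}$$

$$d\le\tau^{-1}\|z\|_{L^1(Q)}+C\sqrt\tau\qquad\forall\tau>0.\tag{3.14}$$

*Proof.* By (2.6) we have $|\bar y|\le C$, and by (2.14) we have $d\le C\rho\le C$. We may therefore decrease $\gamma$ from line to line. Let $A=\{(x,t):|z(x,t)|>1\}$, with sections $A_t$, and let $F$ and $E$ be as in (2.11).

*Step 1: the memory term.* By (2.14), $|A_t|\le\min\{C\rho^m,d\}$. Put $\theta=\frac1{2p+1}$ and take $\gamma\le\min\{\theta,1-\frac2m\}$. Hölder's inequality and (2.14) give

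$$\int_{A_t}|z(t)|^p\,dx\le C\rho^{m(1-\theta)}|A_t|^\theta\le C\rho^{m(1-\gamma)}d^\gamma\le C\rho^2d^\gamma.\tag{3.15}$$

By (2.11), $|E(x,t)|\le e_1(x)+e_2(x)$, where

$$e_1=C\int_{[0,T]}|z(s)|\,d|\mu|(s),\qquad e_2=C\int_{[0,T]}|z(s)|^p\chi_{A_s}\,d|\mu|(s).$$

These functions satisfy $\|e_1\|_2\le C\rho$ and $\|e_2\|_1\le C\rho^2d^\gamma$.

We have $z=Dh$ with $h=\chi_\omega v-F-E$. Since $F\operatorname{sign}z\ge|F|-2\Lambda_f|z|$,

$$h\operatorname{sign}z\le h_1+e_2-|F|,\qquad h_1:=\chi_\omega|v|+e_1+2\Lambda_f|z|,\qquad\|h_1\|_{L^2(Q)}\le C\rho .$$

For $\lambda\ge0$, Kato's inequality states that $(|z|-\lambda)^+$ is a weak subsolution of the Neumann heat equation with right-hand side $h\operatorname{sign}(z)\chi_{\{|z|>\lambda\}}$. It follows from the chain rule for smooth convex approximations of $(|\cdot|-\lambda)^+$. Consequently

$$(|z|-\lambda)^+\le D\big[(h_1+e_2-|F|)\chi_{\{|z|>\lambda\}}\big].\tag{3.16}$$

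Testing the subsolution inequality for $\lambda=0$ with the constant $1$ gives $\|z(t)\|_1\le\|z(s)\|_1+C\sqrt{t-s}$ for $s\le t$. Extend $z$ by zero to negative times and average over $s\in(t-\tau,t)$. This proves (3.14).

*Step 2: the truncated difference.* With $\lambda=0$, (3.16) gives $|z|\le Dh_1+De_2$. Since $|\hat z|\le1$, it follows that

$$\hat z^2\le2(Dh_1)^2+2De_2 .$$

Here $\|Dh_1\|_{\infty,2j'}\le C\rho$ by the Sobolev embedding. Also $\|De_2\|_{\infty,j'}\le C\|e_2\|_1\le C\rho^2$ by (2.4), because $j>n/2$. This proves (3.11).

In particular $|A_t|^{1/j'}\le C\rho^2$. Combining this with $|A_t|\le d$, we get

$$\int_A\eta^2\,dx\,dt\le\|\eta\|_{2,2\ell}^2\,\sup_t|A_t|^{1/\ell'}\le C\rho^2d^{\frac1j-\frac1\ell}.\tag{3.17}$$

*Step 3: the large values.* By the symmetry of $S(t)$ and $S(t)1=1$, every $\xi\in L^2(Q)$ satisfies

$$\int_Q\eta\,\xi\,dx\,dt=\int_\Omega(D\xi)(T)\,dx+\int_Q|y_d|\,D\xi\,dx\,dt .$$

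Take $\xi=(h_1+e_2-|F|)\chi_A$. By (3.16) with $\lambda=1$ we have $D\xi\ge0$. Hence, using (3.17),

$$\int_A\eta|F|\,dx\,dt\le\|\eta\chi_A\|_{L^2(Q)}\|h_1\|_{L^2(Q)}+\|\eta\|_{1,\infty}\|e_2\|_1\le C\rho^2d^\gamma .$$

Since $z=\hat z$ outside $A$, assumptions (A3) and (A4) give

$$|R-\hat R|\le(|F|+C|z|)\chi_A+Ce_2 .$$

The term $\int_A\eta|z|$ is estimated in the same way as $\int_A\eta h_1$, and (3.12) follows.

*Step 4: linearization.* As $|\bar y|+|\hat z|\le C$, Taylor's formula gives

$$|\hat R(x,t)|\le C\Big(\hat z(x,t)^2+\int_{[0,T]}\hat z(x,s)^2\,d|\mu|(s)\Big).\tag{3.18}$$

Moreover, $\|\hat z(t)\|_2^2\le\min\{C\rho^2,d\}\le C\rho\,d^{1/2}$. With (3.12) and $\eta\ge1$, this gives $\|R\|_{L^1(Q)}\le C\rho\,d^\gamma$. The function $z-z_v$ solves (2.15) with $y=\bar y$ and right-hand side $-R$. Thus (2.16) and (3.15) yield

$$\|z-z_v\|_{\infty,1}+\|\hat z-z_v\|_{\infty,1}\le C\rho\,d^\gamma .$$

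On the other hand, (2.14), (2.16) and (3.11) give

$$\|z-z_v\|_{\infty,m}+\|\hat z-z_v\|_{\infty,2j'}\le C\rho .$$

Since $2<m$ and $2\ell'<2j'$, interpolation proves (3.13). ∎

*Proof of Theorem 3.1.* Write $\bar\varphi=\varphi_{\bar u}$. The function $z\in Z$ solves (2.15) with $y=\bar y$ and right-hand side $\chi_\omega v-R$. Expanding the squares in $J$ and using (3.6), we obtain the identity

$$J(\bar u+v)-J(\bar u)-J'(\bar u)v=\frac\kappa2\|v\|^2+\frac12\int_Qz^2\,dx\,dt-\int_Q\bar\varphi R\,dx\,dt.\tag{3.19}$$

By (3.18) and (3.11), $\int_Q\eta|\hat R|\le C\|\eta\|_{1,j}\,\rho^2$. Part (i) now follows from (2.14), (3.10) and (3.12).

Suppose that (ii) fails for some $\varepsilon$. Then there are controls $v_k$ violating (3.5), with $0<\rho_k\le N$ and $\|z_k\|_{L^1(Q)}\to0$. By (3.14), $d_k\to0$. Along a subsequence, $\hat z_k\to0$ almost everywhere with respect to $dx\otimes(dt+d|\mu|)$. The functions

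$$\epsilon_k(x,t)=\max_{0\le\theta\le1}\big|f_{yy}(x,t,\bar y+\theta\hat z_k)-f_{yy}(x,t,\bar y)\big|,$$

$$\tilde\epsilon_k(x,t,s)=\max_{0\le\theta\le1}\big|a_{yy}(x,t,s,(\bar y+\theta\hat z_k)(x,s))-a_{yy}(x,t,s,\bar y(x,s))\big|$$

are uniformly bounded. They tend to zero almost everywhere with respect to $dx\,dt$ and $dx\,dt\,d|\mu|(s)$, respectively. Taylor's formula, Hölder's inequality and (3.11) give

$$\int_Q\eta\,\Big|\hat R_k-\frac12\mathcal N''(\bar y)\hat z_k^2\Big|\,dx\,dt\le C\rho_k^2\Big(\|\eta\epsilon_k\|_{1,j}+\int_{[0,T]}\|\eta\,\tilde\epsilon_k(\cdot,\cdot,s)\|_{1,j}\,d|\mu|(s)\Big).$$

Since $j<\infty$, the right-hand side is $o(\rho_k^2)$ by dominated convergence. By (3.10) and (3.12), we may thus replace $R_k$ in (3.19) by $\frac12\mathcal N''(\bar y)\hat z_k^2$, with an error $o(\rho_k^2)$. By (3.13) and $\bar\varphi\in L^\infty(0,T;L^\ell(\Omega))$, we may then replace $z_k$ and $\hat z_k$ by $z_{v_k}$, again with an error $o(\rho_k^2)$. Hence the right-hand side of (3.19) equals $\frac12J''(\bar u)v_k^2+o(\rho_k^2)$, a contradiction. ∎

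We come to the existence of optimal controls. Since $J$ is not coercive on $U$, we follow [9] (see also [5, 8]) and minimize over balls of increasing radius. The difficulty is that the coefficient $b$ in (3.8) now depends on the state and has no a priori uniform bound.

**Theorem 3.5.** *Assume (A1)–(A7) and one of the following conditions:*

*(a) $n(q-1)\le2(p+1)$ or $(n-2)(q-1)\le4$;*

*(b) $d\mu=\alpha(t)\,dt$, where $\alpha\in L^{\frac{p-1}{p-q}}(0,T)$ if $q<p$, and $\alpha\in L^\infty(0,T)$ if $q=p$;*

*(c) $\kappa\ge\kappa_0$, for a constant $\kappa_0$ determined by the other data.*

*Then (P) has a solution $\bar u\in U$. In case (c) the solution is unique.*

*Proof.* Let $U_k=\{u\in U:\|u\|_U\le k\}$ for integers $k\ge1$. This set is weakly compact in $L^{r_1}(0,T;L^{r_2}(\omega))$ for suitable finite exponents as in (A2). By Theorem 2.2, $J$ attains its minimum over $U_k$ at some $u_k$. Let $y_k$ and $\varphi_k$ be the corresponding state and adjoint state. By (3.4),

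$$\int_{Q_\omega}(\varphi_k+\kappa u_k)(u-u_k)\,dx\,dt\ge0\qquad\forall u\in U_k .$$

Choose for $u$ the pointwise projection of $u_k$ onto $[-|\varphi_k|/\kappa,|\varphi_k|/\kappa]$. The integrand is then negative where $\kappa|u_k|>|\varphi_k|$ and zero elsewhere. Hence

$$\kappa|u_k|\le|\varphi_k|\quad\text{in }Q_\omega.\tag{3.20}$$

*Reduction in cases (a) and (b).* It suffices to bound $y_k$ in $C(\bar Q)$ independently of $k$. Indeed, (3.10) and (3.20) then give an integer $k_0$ with $u_k\in U_{k_0}$ for all $k$. Thus $J(u_{k_0})\le J(u_k)=\min_{U_k}J$ for all $k$, and $u_{k_0}$ solves (P).

We drop the index $k$; the constants below do not depend on it. From $J(u)\le J(0)$ we get $\|u\|\le C$. We apply the results of Section 2 with $\bar y$ equal to the uncontrolled state. First, (2.13) gives $\|y\|_{\infty,p+1}\le C$.

Suppose that, for some finite $j\in(1,\ell]$, we know that

$$\|\varphi\|_{\infty,j}\le C(1+\|y\|_{\infty,j}).\tag{3.21}$$

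Let $\max\{j,2,p\}<r\le\infty$ with $\frac1j-\frac1r<\frac2n$. Use (2.10) with $m=\sigma=r$, or (2.9) if $r=\infty$, and then (2.8), (2.4), (3.20) and (3.21). For some $\theta\in(0,1)$ this gives

$$\|y\|_{\infty,r}\le C(1+\|u\|_{\infty,j})\le C(1+\|y\|_{\infty,j})\le C\big(1+\|y\|_{\infty,1}^{\theta}\|y\|_{\infty,r}^{1-\theta}\big).$$

Therefore

$$\|y\|_{\infty,r}\le C.\tag{3.22}$$

It thus remains to prove (3.21) for some $j>n/2$, since we may then take $r=\infty$.

*Case (a).* We claim that (3.21) holds whenever there is $\lambda\ge j$ such that

$$\|b\|_{\infty,\lambda}\le C\quad\text{and}\quad\mathcal S:L^j(\Omega)\to L^i(\Omega)\text{ is bounded, where }\tfrac1i=\tfrac1j-\tfrac1\lambda .$$

Indeed, (3.9) and Hölder's inequality give

$$\|\Phi(t)\|_i\le C(1+\|y\|_{\infty,j})+C\int_{(t,T]}\|\Phi(s)\|_i\,d|\mu|(s).$$

The backward form of (2.5) yields $\|b(s)\Phi(s)\|_j\le C\|\Phi(s)\|_i\le C(1+\|y\|_{\infty,j})$ for all $s$. Inserting this into (3.8) proves the claim.

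If $n\le2$, choose $j\in(1,2]$ with $j(q-1)\le p+1$. The claim applies with $\lambda=j>n/2$ and $i=\infty$, which finishes this case.

Let $n\ge3$. If $n(q-1)\le2(p+1)$, the bound in $L^{p+1}(\Omega)$ gives $\|b\|_{\infty,n/2}\le C$. Otherwise (a) implies $p+1<\frac n2(q-1)\le2^*$, and the same bound follows from the last assertion of Theorem 2.4. The claim therefore applies with $\lambda=n/2$ and any $j\in(1,n/2)$. Taking $j$ close to $n/2$, we obtain (3.22) for each finite $r$. Hence $\|b\|_{\infty,\lambda}\le C_\lambda$ for each finite $\lambda$. A second application of the claim, with a finite $\lambda=j\in(n/2,\ell]$, finishes case (a).

*Case (b).* We may assume $q>1$, since otherwise (a) holds. There is a function $\alpha_1\in L^1(0,T)$, independent of $k$, such that

$$|\alpha(s)|\,b(x,s)\le CV(x,s)+\alpha_1(s).$$

For $q=p$ this is immediate. For $q<p$ it follows from Young's inequality $|\alpha||y|^{q-1}\le|y|^{p-1}+|\alpha|^{\frac{p-1}{p-q}}$. By (3.7), the last integral in (3.8) is therefore at most $C\|\Phi(t)\|_\infty$. For a finite $j$ with $\max\{1,n/2\}<j\le\ell$, we obtain

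$$|\varphi(t)|\le C\big(\eta(t)+\|y\|_{\infty,j}+\|\Phi(t)\|_\infty\big).$$

Integration in time and Gronwall's lemma give $\|\Phi(t)\|_\infty\le C(1+\|y\|_{\infty,j})$. This proves (3.21).

*Case (c).* By (2.6), (3.10) and (3.20), we have $\|u_1\|_U\le C_1/\kappa$ with $C_1$ independent of $\kappa$. If $\kappa>C_1$, then $u_1$ is interior to $U_1$, and so $J'(u_1)=0$. Suppose also that $\kappa\ge1$, and let $u\in U$ satisfy $J(u)\le J(u_1)$. Since $J(u_1)\le J(0)$, we have $\|u-u_1\|\le N:=1+2\sqrt{2J(0)}$, and $N$ does not depend on $\kappa$. By (3.4),

$$0\ge J(u)-J(u_1)\ge\Big(\frac\kappa2-C_N\Big)\|u-u_1\|^2 .$$

Hence $u_1$ is the unique solution of (P) whenever $\kappa\ge\kappa_0:=1+C_1+2C_N$. ∎

Conditions (a)–(c) are not needed in the remaining results. We call $\bar u$ a *local solution* if it minimizes $J$ over some ball of $U$ centred at $\bar u$.

**Theorem 3.6.** *Assume (A1)–(A7), and let $\bar u$ be a local solution of (P). Then its adjoint state $\bar\varphi\in L^2(0,T;H^1(\Omega))\cap L^\infty(0,T;L^\ell(\Omega))$ satisfies*

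$$\bar\varphi+\kappa\bar u=0\quad\text{in }Q_\omega,\tag{3.23}$$

*and $J''(\bar u)v^2\ge0$ for all $v\in L^2(Q_\omega)$.*

*Proof.* Let $v\in U$. By (2.14), $\|y_{\bar u+\tau v}-y_{\bar u}\|_{L^1(Q)}\le C|\tau|$. Theorem 3.1 therefore gives

$$J(\bar u+\tau v)-J(\bar u)=\tau J'(\bar u)v+\frac{\tau^2}2J''(\bar u)v^2+o(\tau^2)\quad\text{as }\tau\to0.\tag{3.24}$$

Hence $J'(\bar u)v=0$ and $J''(\bar u)v^2\ge0$. Both relations extend to $L^2(Q_\omega)$ by density. ∎

**Theorem 3.7.** *Assume (A1)–(A7). Let $\bar u\in U$ satisfy (3.23), and let $\bar y=y_{\bar u}$. The following statements are equivalent.*

*(i) $J''(\bar u)v^2>0$ for all $v\in L^2(Q_\omega)\setminus\{0\}$.*

*(ii) There are $\varepsilon,\delta>0$ such that*

$$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(Q_\omega)}^2\tag{3.25}$$

*for all $u\in U$ with $\|y_u-\bar y\|_{L^1(Q)}\le\varepsilon$.*

*(iii) There are $\varepsilon,\delta>0$ such that (3.25) holds for all $u\in U$ with $\|u-\bar u\|_{L^2(Q_\omega)}\le\varepsilon$.*

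*(iv) There are $\varepsilon,\delta>0$ such that (3.25) holds for all $u\in U$ with $\|u-\bar u\|_U\le\varepsilon$.*

*Proof.* Assume (i). The usual argument for Legendre forms shows that $\lambda:=\inf_{\|v\|=1}J''(\bar u)v^2$ is positive. Indeed, suppose that $\|v_k\|=1$, $J''(\bar u)v_k^2\to0$ and $v_k\rightharpoonup v$. Weak lower semicontinuity gives $J''(\bar u)v^2\le0$, so $v=0$. But then $J''(\bar u)v_k^2\to\kappa$, a contradiction.

Choose $N>0$ with $N\ge\|\bar u\|_U$ and $\kappa N^2\ge16J(\bar u)$. Let $u\in U$ and $v=u-\bar u$. If $\|v\|>N$, then

$$J(u)\ge\frac\kappa4\|v\|^2-\frac\kappa2\|\bar u\|^2\ge\frac\kappa4\|v\|^2-J(\bar u)\ge J(\bar u)+\frac\kappa8\|v\|^2 .$$

If $\|v\|\le N$ and $\|y_u-\bar y\|_{L^1(Q)}$ is small enough, then Theorem 3.1(ii) with tolerance $\lambda/4$ gives

$$J(u)\ge J(\bar u)+\frac\lambda4\|v\|^2 .$$

This proves (ii) with $\delta=\min\{\kappa/4,\lambda/2\}$.

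By (2.14), $\|y_u-\bar y\|_{L^1(Q)}\le C\|u-\bar u\|$, so (ii) implies (iii). The embedding $U\subset L^2(Q_\omega)$ shows that (iii) implies (iv). Finally, (iv) and (3.24) give $J''(\bar u)v^2\ge\delta\|v\|^2$ for $v\in U$, and hence for all $v\in L^2(Q_\omega)$. This implies (i). ∎

## 4. Concluding remarks

The memory kernel may grow as fast as the absorption, for any signed measure and in any dimension, without loss of well-posedness or of the optimality conditions. By Theorem 2.6, no larger power is admissible in general. We add three comments.

– In [9] the sufficient condition involves two norms: the growth is measured in $L^2(Q_\omega)$, and the neighbourhood in $L^r(0,T;L^2(\omega))$. Theorems 3.1 and 3.7 show that, for controls in $U$, the $L^2(Q_\omega)$ norm serves for the expansion, the neighbourhood and the growth alike.

– If $g$ and $y_d$ are bounded, one may take $\ell=\infty$. Under (a), (b) or (c), Theorem 3.5 then provides an optimal control in $L^\infty(Q_\omega)$.

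– Existence for all measures and all $\kappa>0$ is proved in the whole range $q\le p$ when $n\le2$, and when $n\ge3$ and $p\le\frac{n+2}{n-2}$. We leave it open when $n\ge3$,
$$1+\max\Big\{\frac{2(p+1)}n,\frac4{n-2}\Big\}<q\le p,$$
and neither (b) nor (c) holds. For $n=3$ this requires $p>5$ and $q>(2p+5)/3$. In that range the energy estimate no longer bounds $|y|^{q-1}$ in $L^\infty(0,T;L^{n/2}(\Omega))$. Theorems 3.6 and 3.7 still apply there.
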